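\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\hell}{hell}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\err}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}

\title{The worst-case cost of tempering\\ in likelihood-informed input reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A likelihood-informed subspace (LIS) can be computed from the prior ($\alpha=0$), from the posterior ($\alpha=1$) or, as Bouillon and Dunbar propose, from an $\alpha$-tempered posterior. We study input reduction with exact diagnostic matrices, a subspace log-Sobolev prior, and $d$ observations drawn from the model with Gaussian noise. Both endpoint methods satisfy the same dimension-free bound on the mean Kullback--Leibler error of the reduced posterior.

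We show that no intermediate temperature does. For $0<\alpha<1$, $d\ge2$ and retained dimension $r\ge2$, the worst-case factor lost in this bound lies between $\kappa^{d/2}/(6\sqrt d)$ and $10r\kappa^{d/2}$, where $\kappa=4/(3+\alpha)$. The loss also occurs on typical data. As $d\to\infty$, a vanishing endpoint bound forces the Hellinger error at temperatures $\alpha_d>0$ to vanish if and only if $1-\alpha_d=O(d^{-1/2})$. We give a model with Gaussian prior and uniformly bounded first and second derivatives on which both endpoints have mean error $e^{-\Omega(d)}$, while $\alpha=1/2$ and accumulation over $[0,1]$ have error $\Omega(d)$ with probability $1-e^{-\Omega(d)}$. At any single temperature, adding noise to the observation before computing the subspace restores the endpoint bound.
\end{abstract}

\section{Introduction}
In many Bayesian inverse problems, the data change the prior in only a few directions. Sampling and emulation become much cheaper once those directions are known. Likelihood-informed subspace (LIS) methods~\cite{CMMSS} find them as leading eigenvectors of a diagnostic matrix built from gradients of the forward map.

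Two versions have well-established error bounds. The data-based method averages gradients over the posterior and controls the Kullback--Leibler (KL) error at the given observation~\cite{Zahm}. The data-free method averages over the prior and controls the mean error over observations~\cite{CZ,BMZ}. Dimensional log-Sobolev inequalities sharpen these bounds~\cite{Li}. Cui and Tong~\cite{CT} give Hellinger bounds, and they compare prior and posterior averaging through a factor that involves the reciprocal of the evidence.

Bouillon and Dunbar~\cite{BD} connect the two versions by a family called $\alpha$-LIS, which uses samples of the tempered posterior. Their experiments often favor intermediate temperatures, and they recommend accumulating diagnostic matrices along the tempering path. Their theory bounds an error averaged over auxiliary observations scattered around the real one. It does not bound the error at the real observation, which is the quantity in their posterior-error plots. One would hope to strengthen it so that $\alpha$-LIS has at least the guarantee common to its two endpoints. We determine how far such a strengthening can go. To our knowledge, no earlier work gives lower bounds for this question.

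The obstruction is that tempered samples can lie in a region that both prior and posterior samples avoid. Xun, Gupta and Price~\cite{XGP} observe a similar effect for Langevin dynamics started from the prior, in a study of score errors. They avoid it by adding noise to the data, and we borrow that remedy in Section~\ref{sec:disc}.

\subsection{Our contributions}
All results concern input reduction, Gaussian noise, exact diagnostic matrices, and data drawn from the model. The prior satisfies the input-space assumption of~\cite{BD}.
\begin{enumerate}
\item[(C1)] We find the exact exponential growth rate in $d$ of the worst-case cost of tempering. The cost is $(4/(3+\alpha))^{d/2+o(d)}$ for ranks $2\le r\le e^{o(d)}$, and $\alpha^{-d/2+O(1)}$ when the rank is unrestricted (Theorem~\ref{thm:cost}). The main tool is an inequality for matrix-valued solutions of the heat equation.
\item[(C2)] We show that reliability on typical data is governed by $(1-\alpha)^2d$ (Theorem~\ref{thm:typ}). When this number is large, the reduced posterior can be almost singular to the true one although the discarded eigenvalues are exponentially small.
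\item[(C3)] We show that a fixed mixture of tempered diagnostic matrices has the endpoint guarantee, up to a dimension-free constant, exactly when it uses only $\alpha=0$ and $\alpha=1$ (Corollary~\ref{cor:mix}).
\end{enumerate}

\section{Bayesian inverse problems and tempered subspaces}
After whitening the noise, the inverse problem is
\[
Y=G(X)+\eta,\qquad X\sim\pi,\qquad \eta\sim\mathcal N(0,I_d),
\]
with $X\in\R^{d_x}$ independent of $\eta$. We write $\varphi_t$ for the density of $\mathcal N(0,tI)$, $\gamma$ for the standard Gaussian measure, and $\xi$ for a vector with law $\gamma$. Their dimension will be clear from context. For $0<\alpha\le1$, the tempered posterior is
\[
\pi^{(\alpha)}(x\mid y)=\frac{\pi(x)\varphi_{1/\alpha}(y-G(x))}{Z_\alpha(y)},\qquad
Z_\alpha(y)=\int\varphi_{1/\alpha}(y-G(x))\pi(x)\dd x .
\]
We set $\pi^{(0)}=\pi$ and $\pi(\cdot\mid y)=\pi^{(1)}(\cdot\mid y)$. The density of $Y$ is $Z_1$.

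We describe a reduction to $r<d_x$ inputs by the orthogonal projector $P$ onto the $d_x-r$ \emph{discarded} directions. The reduced posterior is
\[
\pi_P^*(x\mid y)=\frac{\pi(x)}{Z_1(y)}\,\E\bigl[\varphi_1(y-G(X))\bigm|(I-P)X=(I-P)x\bigr].
\]
Its KL and Hellinger errors are
\[
\err(y,P)=D_{\rm KL}\bigl(\pi(\cdot\mid y)\,\|\,\pi_P^*(\cdot\mid y)\bigr),\qquad
\hell^2(y,P)=1-\int\sqrt{\pi(x\mid y)\pi_P^*(x\mid y)}\dd x .
\]

\subsection{Diagnostic matrices}
Throughout, $e=y-G(x)$ denotes the residual.

\begin{definition}[$\alpha$-LIS~\cite{BD}]
For $\alpha\in[0,1]$, let
\[
H^\alpha(y)=\int\nabla G(x)^\top\bigl((1-\alpha)I+\alpha^2ee^\top\bigr)\nabla G(x)\,\pi^{(\alpha)}(x\mid y)\dd x .
\]
The method retains $r$ leading eigenvectors of $H^\alpha(y)$, with ties broken measurably. We write $P_\alpha(y)$ for the projector onto their orthogonal complement.
\end{definition}

The matrix $H^0$ and the projector $P_0$ do not depend on $y$. For a probability measure $\varpi$ on $[0,1]$, we define $P_\varpi(y)$ in the same way from $H^\varpi(y)=\int H^\beta(y)\,\varpi(\mathrm d\beta)$, when this is finite. The accumulated method of~\cite{BD} takes $\varpi$ uniform on an interval or on a grid.

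We write $\tau_r(H)=\sum_{i>r}\lambda_i(H)$, with eigenvalues in decreasing order. By Ky Fan's principle, this is the minimum of $\Tr[PH]$ over orthogonal projectors of rank $d_x-r$.

\section{The cost of tempering}
This section states the guarantee shared by the two endpoints and defines the factor by which tempering weakens it.

\subsection{Assumptions}
\begin{assumption}\label{ass}
The map $G$ is $C^1$, and $\int\|\nabla G\|_F^2\,\pi\dd x<\infty$. The prior satisfies the subspace logarithmic Sobolev inequality with constant $\overline C$. That is, for every orthogonal projector $P$, each conditional law $\nu$ of $PX$ given $(I-P)X$ satisfies
\[
\int h\log h\dd\nu\le\frac{\overline C}2\int h\,|\nabla\log h|^2\dd\nu
\]
for all positive locally Lipschitz $h$ with $\int h\dd\nu=1$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. All our examples use the prior $\gamma$, for which $\overline C=1$. Under this assumption, Zahm et al.~\cite{Zahm} prove that for all $y$ and $P$,
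\begin{equation}\label{eq:cert}
\err(y,P)\le\frac{\overline C}2\Tr[PH^1(y)].
\end{equation}

\subsection{Definition of the cost}
Since $\E H^1(Y)=H^0$ and $\Tr[P_1(y)H^1(y)]\le\Tr[P_0H^1(y)]$, inequality~\eqref{eq:cert} gives the known bound (see~\cite{CZ})
\begin{equation}\label{eq:end}
\E\,\err(Y,P_\alpha(Y))\le\frac{\overline C}2\tau_r(H^0)\qquad\text{for }\alpha\in\{0,1\}.
\end{equation}

\begin{definition}[Cost of tempering]
Let $\Lambda(\alpha,d,r)$ be the smallest constant such that
\[
\E\,\err(Y,P_\alpha(Y))\le\Lambda(\alpha,d,r)\,\frac{\overline C}2\tau_r(H^0)
\]
for every problem with $d$ observations and any number $d_x>r$ of inputs.
\end{definition}
Thus $\Lambda\le1$ at both endpoints.

\section{Results}
We first describe the mechanism and then state the two theorems. Their proofs are in the appendices.

\subsection{Overview of the mechanism}
\begin{example}[Tempered samples shrink]\label{ex}
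Let $0<\alpha<1$, $\pi=\gamma$ and $G(x)=x/\sqrt\alpha$. Then $\pi^{(\alpha)}(\cdot\mid y)=\mathcal N(\sqrt\alpha\,y/2,I/2)$ and $Y\sim\mathcal N(0,(1+1/\alpha)I)$. Averaged over $Y$, a tempered sample has law
\[
\mathcal N\Bigl(0,\frac{3+\alpha}4I\Bigr).
\]
A prior or posterior sample, averaged over $Y$, has law $\mathcal N(0,I)$.
\end{example}

Our constructions add inputs that affect $G$ only in the region favored by tempered samples. These inputs hardly matter to the true posterior, but $\alpha$-LIS keeps them in place of inputs that do. The upper bounds show that, at subexponential rank, no other prior or forward map produces a larger exponential rate.

\subsection{The mean error}
\begin{theorem}\label{thm:cost}
Let $0<\alpha<1$, $d\ge2$ and $\kappa=4/(3+\alpha)$.
\begin{enumerate}
\item[(a)] For every $r\ge2$,
\[
\frac{\kappa^{d/2}}{6\sqrt d}\le\Lambda(\alpha,d,r)\le10\,r\,\kappa^{d/2}.
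\]
\item[(b)] If the rank is unrestricted, then
\[
\tfrac18\,\alpha^{-(d-1)/2}\le\sup_r\Lambda(\alpha,d,r)\le2\,\alpha^{-d/2}.
\]
\end{enumerate}
The lower bounds hold already for the prior $\gamma$ and smooth $G$. For $r=d$, the lower bound in (a) holds for maps arbitrarily close to a linear map in the $C^2$ norm.
\end{theorem}

By~\eqref{eq:end}, the lower bounds also compare the mean error of $\alpha$-LIS with the actual mean error of either endpoint. Part (b) shows that, as $d\to\infty$, positive temperatures have bounded cost over all ranks exactly when $1-\alpha=O(1/d)$. Small positive temperatures do not approach the data-free guarantee, because $\kappa\to4/3$ as $\alpha\to0$.

\subsection{Typical observations}
The examples for Theorem~\ref{thm:cost} compare errors that are all small, and a mean can be dominated by rare observations. The next theorem says when a large error can occur with high probability.

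\begin{theorem}\label{thm:typ}
Let $N=(1-\alpha)^2d$.
\begin{enumerate}
\item[(a)] If $1/2\le\alpha\le1$, then for every problem and every rank,
\[
\E\hell^2(Y,P_\alpha(Y))\le4\bigl(\overline C\exp(N)\,\tau_r(H^0)\bigr)^{1/2}.
\]
\item[(b)] For every $\omega\in(0,1]$ there are $c,N_0>0$, depending only on $\omega$, with the following property. If $0<\alpha<1$ and $N\ge N_0$, there are a smooth $G\colon\R^d\to\R^d$ and a rank $r$ such that, with the prior $\gamma$,
\[
\tau_r(H^0)\le\exp(-cN).
\]
With probability at least $1-\exp(-cN)$ over $Y$, we also have $\tau_r(H^\alpha(Y))\le\exp(-cN)$, and yet
\[
\hell^2(Y,P_\varpi(Y))\ge1-\exp(-cN),\qquad \err(Y,P_\varpi(Y))\ge cN
\]
simultaneously for all $\varpi$ with $\varpi([\alpha/2,\alpha])\ge\omega$. This includes $P_\varpi=P_\alpha$. The map $G$ is a linear map of norm $\alpha^{-1/2}$ plus a map whose first and second derivatives are bounded in operator norm by an absolute constant.
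\end{enumerate}
\end{theorem}

\begin{corollary}[Critical temperature window]
Let $\alpha_d\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every sequence of problems and ranks, indexed by $d$, with $\overline C\tau_r(H^0)\to0$, we have $\E\hell^2(Y,P_{\alpha_d}(Y))\to0$.
\item[(ii)] $1-\alpha_d=O(d^{-1/2})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (ii), $N$ is bounded and eventually $\alpha_d\ge1/2$, so Theorem~\ref{thm:typ}(a) gives (i). Otherwise $N\to\infty$ along a subsequence. Use the problems of Theorem~\ref{thm:typ}(b) there, and $G=0$ for the other indices.
\end{proof}

\subsection{Accumulated diagnostic matrices}
Take $\alpha=1/2$ and $\omega=1/4$ in Theorem~\ref{thm:typ}(b). The admissible $\varpi$ include the point mass at $1/2$, the uniform measures on $[0,1/2]$ and $[0,1]$, and their versions on the grid of spacing $0.1$ used in~\cite{BD}. On one model, all of these have error $\Omega(d)$ with probability $1-\exp(-\Omega(d))$. Both endpoints have mean error $\exp(-\Omega(d))$ on that model. No other fixed weighting of intermediate temperatures avoids the problem.

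\begin{corollary}\label{cor:mix}
Fix $\varpi$. There is a constant $C$ such that $\E\,\err(Y,P_\varpi(Y))\le C\,\frac{\overline C}2\tau_r(H^0)$ for all problems and ranks if and only if $\varpi(\{0,1\})=1$. In that case $C=1$ suffices.
\end{corollary}
\begin{proof}
If $\varpi((0,1))>0$, then $\varpi([\alpha/2,\alpha])>0$ for some $\alpha\in(0,1)$. Apply Theorem~\ref{thm:typ}(b) and let $d\to\infty$.

Otherwise $H^\varpi=(1-t)H^0+tH^1$, and by~\eqref{eq:end} we may assume $t>0$. We have $\Tr[P_\varpi H^\varpi]\le\Tr[P_0H^\varpi]$ and $\Tr[P_\varpi H^0]\ge\Tr[P_0H^0]$. Hence $\Tr[P_\varpi H^1]\le\Tr[P_0H^1]$. Now take expectations in~\eqref{eq:cert}.
\end{proof}

\section{Discussion and recommendations}\label{sec:disc}
\subsection{A procedure that keeps the guarantee}
Our results are consistent with the bound proved in~\cite{BD}. Let
\[
\widetilde Y=Y+\sqrt{1/\alpha-1}\,\xi,
\]
with $\xi$ independent of $(X,Y)$. For an observation $y^\dagger$, that bound averages the error over the law of $Y$ given $\widetilde Y=y^\dagger$. It therefore treats $y^\dagger$ as a realization of $\widetilde Y$, whereas $y^\dagger$ is a realization of $Y$. Perturbing the data as in~\cite[Algorithm~1]{XGP} removes the mismatch.

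\begin{proposition}
For every $0<\alpha\le1$,
\[
\E\,\err(Y,P_\alpha(\widetilde Y))\le\frac{\overline C}2\,\E\,\tau_r(H^\alpha(\widetilde Y))\le\frac{\overline C}2\tau_r(H^0).
\]
\end{proposition}
\begin{proof}
The density of $\widetilde Y$ is $Z_\alpha$, so~\eqref{eq:heat} below says that $\E[H^1(Y)\mid\widetilde Y]=H^\alpha(\widetilde Y)$ and $\E H^\alpha(\widetilde Y)=H^0$. Conditioning~\eqref{eq:cert} on $\widetilde Y$ gives the first inequality. The second follows from $\tau_r(H^\alpha)\le\Tr[P_0H^\alpha]$.
\end{proof}

To keep the guarantee at a single temperature, one can therefore proceed as follows.
\begin{enumerate}
\item \textbf{Perturb.} Draw one $\widetilde Y$, shared by all samples or ensemble members.
\item \textbf{Reduce.} Compute $\alpha$-LIS from $\widetilde Y$.
\item \textbf{Infer.} Form the reduced posterior with the original observation $Y$.
\end{enumerate}

\subsection{Other consequences}
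Bouillon and Dunbar report that eigenvalue thresholds for choosing $r$ can be unreliable with noise, few samples and approximate gradients. Theorem~\ref{thm:typ}(b) shows that at intermediate temperatures they can fail with none of these present. Our results are worst-case statements, however. They do not dispute the finite-sample benefits of tempering observed in~\cite{BD}.

\section{Conclusions and outlook}
The family $\alpha$-LIS interpolates between two diagnostic matrices without inheriting their common error bound. In the worst case, a positive temperature must be within $O(1/d)$ of $1$ to keep that bound up to a constant at all ranks. It must be within $O(1/\sqrt d)$ of $1$ to keep a vanishing Hellinger error. Several questions are not settled here.
\begin{itemize}
\item Theorem~\ref{thm:cost}(a) leaves a gap of order $r\sqrt d$, so it does not give the rate when $\log r$ is proportional to $d$.
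\item The best exponential constant in Theorem~\ref{thm:typ} is not determined.
\item We have not shown that perturbing the data also repairs the accumulated method.
\end{itemize}

\appendix
\section{Derivation of the upper bounds}
In the appendices, $\delta=1-\alpha$, $s=1/\alpha-1$ and $\tau=\tau_r(H^0)$. We use the bounds of~\cite[Lemma~1]{LM}: for $\xi\in\R^n$ and $t>0$,
\begin{equation}\label{eq:LM}
\Prob\bigl(|\xi|^2\le n-2\sqrt{nt}\bigr)\le\exp(-t),\qquad
\Prob\bigl(|\xi|^2\ge n+2\sqrt{nt}+2t\bigr)\le\exp(-t).
\end{equation}

Define the unnormalized diagnostic matrix
\[
M_\alpha(y)=Z_\alpha(y)H^\alpha(y)=\int\nabla G^\top(\delta I+\alpha^2ee^\top)\nabla G\;\varphi_{1/\alpha}(e)\,\pi(x)\dd x .
\]
Given $\eta+\sqrt s\,\xi=e$, the vector $\eta$ has law $\mathcal N(\alpha e,\delta I)$, whose second moment is $\delta I+\alpha^2ee^\top$. Consequently,
\begin{equation}\label{eq:heat}
M_\alpha=M_1*\varphi_s,\qquad\int M_\alpha(y)\dd y=H^0 ,
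\end{equation}
where convolution with $\varphi_0$ is the identity. This is the Gaussian computation of~\cite[Appendix~A]{BD}, written as a heat flow in $y$.

\subsection{An inequality for the matrix heat flow}
\begin{lemma}\label{lem:heat}
Let $0<\alpha<1$. Let $B$ be an integrable function on $\R^d$ with values in the positive semidefinite matrices, and suppose that $\int B$ has rank at most $r$. Put $A=B*\varphi_s$ and $W=\Tr[A^+B]$, where $A^+$ is the pseudoinverse. Then $B\preceq WA$ almost everywhere, and for all $a,v\in\R^d$,
\[
\int W(y)\Bigl(\delta|v|^2+\alpha^2\bigl(v\cdot(y-a)\bigr)^2\Bigr)\varphi_{1/\alpha}(y-a)\dd y\le\frac{13}{12}\,r\,\kappa^{d/2}|v|^2 .
\]
\end{lemma}
\begin{proof}
Almost every $B(y)$ vanishes on the kernel of $\int B$. We restrict all matrices to the orthogonal complement of this kernel, which has dimension at most $r$. There, $A$ and $S=B*\varphi_{s/2}$ are positive definite everywhere. The largest eigenvalue of $A^{-1/2}BA^{-1/2}$ is at most its trace $W$, which gives $B\preceq WA$.

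We claim that for every $k\in L^2(\R^d)$,
\begin{equation}\label{eq:key}
\int h^2\,W\dd y\le r\int k^2\dd y,\qquad\text{where }h=k*\varphi_{s/2}.
\end{equation}
The argument uses the classical joint convexity of $(k,S)\mapsto k^2S^{-1}$ (see~\cite{LR}). For any vectors $p,q$ and any $z$, completing the square gives
\[
2k(z)\,p\cdot q-p^\top S(z)p\le k(z)^2\,q^\top S(z)^{-1}q .
\]
Integrate against $\varphi_{s/2}(y-z)\dd z$, use $A=S*\varphi_{s/2}$, and choose $p=h(y)A(y)^{-1}q$. Summing over the columns $q$ of $B(y)^{1/2}$ yields
\[
h(y)^2W(y)\le\int\varphi_{s/2}(y-z)\,k(z)^2\Tr[S(z)^{-1}B(y)]\dd z .
\]
By Tonelli's theorem, the integral of the right side over $y$ is $\int k^2\Tr[S^{-1}S]\dd z\le r\int k^2$. This proves~\eqref{eq:key}.

By translation we may assume $a=0$. Put $T=2/\alpha$, so that $T-s/2=T/\kappa$. Let
\[
h_0=\sqrt{\varphi_{1/\alpha}}=(4\pi T)^{d/4}\varphi_T,\qquad k_0=(4\pi T)^{d/4}\varphi_{T/\kappa}.
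\]
Then $h_0=k_0*\varphi_{s/2}$ and $k_0^2=\kappa^{d/2}\varphi_{1/(\alpha\kappa)}$. Applying $-T\,v\cdot\nabla$ to the convolution identity gives
\[
(v\cdot y)\,h_0=\bigl(\kappa\,(v\cdot y)\,k_0\bigr)*\varphi_{s/2}.
\]
Applying~\eqref{eq:key} to these two pairs gives
\[
\int W\varphi_{1/\alpha}\dd y\le r\kappa^{d/2},\qquad
\int W\,(v\cdot y)^2\varphi_{1/\alpha}\dd y\le r\kappa^{d/2}\,\frac\kappa\alpha|v|^2 .
\]
Finally, $\delta+\alpha\kappa=1+\alpha(1-\alpha)/(3+\alpha)\le13/12$.
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm:cost}}
Write $P=P_\alpha(y)$. By the optimality of $P$ and by~\eqref{eq:heat},
\begin{equation}\label{eq:opt}
\Tr[PM_\alpha(y)]\le\Tr[P_0M_\alpha(y)],\qquad\int\Tr[P_0M_\alpha]\dd y=\int\Tr[P_0M_1]\dd y=\tau .
\end{equation}
By~\eqref{eq:cert}, the mean error is at most $\frac{\overline C}2\int\Tr[PM_1]\dd y$, so we bound this integral.

\paragraph{Part (a).}
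For fixed $y$, define the seminorms $\|Q\|_\beta=\Tr[QM_\beta(y)Q^\top]^{1/2}$ for $\beta\in\{\alpha,1\}$. Let $\Pi=I-P_0$. Since $P=P\Pi+PP_0$ and $\|PP_0\|_\beta\le\|P_0\|_\beta$, we have
\[
\|P\|_1\le\|P\Pi\|_1+\|P_0\|_1,\qquad
\|P\Pi\|_\alpha\le\|P\|_\alpha+\|P_0\|_\alpha\le2\|P_0\|_\alpha .
\]
Apply Lemma~\ref{lem:heat} to $B=\Pi M_1\Pi$, for which $A=\Pi M_\alpha\Pi$. From $B\preceq WA$ we get
\[
\|P\Pi\|_1^2\le W\|P\Pi\|_\alpha^2\le4W\Tr[P_0M_\alpha].
\]
Let $(b_i)$ be an orthonormal basis of the range of $P_0$, and put $v_i(x)=\nabla G(x)b_i$. Then
\[
\Tr[P_0M_\alpha(y)]=\sum_i\int\bigl(\delta|v_i|^2+\alpha^2(v_i\cdot e)^2\bigr)\varphi_{1/\alpha}(e)\,\pi\dd x,\qquad
\sum_i\int|v_i|^2\pi\dd x=\tau .
\]
The lemma, with $a=G(x)$ and $v=v_i(x)$, gives $\int W\Tr[P_0M_\alpha]\dd y\le\frac{13}{12}r\kappa^{d/2}\tau$. By Minkowski's inequality,
\[
\int\Tr[PM_1]\dd y\le\Bigl(1+\sqrt{\tfrac{13}3r\kappa^{d/2}}\Bigr)^2\tau\le10\,r\kappa^{d/2}\tau .
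\]

\paragraph{Part (b).}
Here a change of measure suffices, in the spirit of~\cite[Remark~2.5]{CT}. We have
\begin{equation}\label{eq:ratio}
\varphi_1(e)=\alpha^{-d/2}\exp(-\delta|e|^2/2)\,\varphi_{1/\alpha}(e).
\end{equation}
For $t\ge0$, the inequality of arithmetic and geometric means gives
\[
(\delta+\alpha^2t)\exp(\delta t/2)\ge(\delta+\alpha^2t)(1+\delta t/2)\ge(\alpha+\delta/\sqrt2)^2\,t\ge t/2 .
\]
Taking $t=(v\cdot e)^2\le|e|^2$ for unit vectors $v$ shows that $\exp(-\delta|e|^2/2)\,ee^\top\preceq2(\delta I+\alpha^2ee^\top)$. Hence $M_1\preceq2\alpha^{-d/2}M_\alpha$, and~\eqref{eq:opt} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:typ}(a)}
Fix $y$, and put $P=P_\alpha(y)$ and $g(x)=\varphi_1(e)^{1/2}$. A bar over a function denotes its prior conditional expectation given $(I-P)X$. As in~\cite[Proposition~2.3]{CT}, Jensen's inequality gives
\[
Z_1(y)\hell^2(y,P)=\int\Bigl(g^2-\bar g\,\bigl(\overline{g^2}\bigr)^{1/2}\Bigr)\pi\dd x\le\int(g-\bar g)^2\pi\dd x .
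\]
Let $t>0$ and $R=d-2\sqrt{dt}$. Define $f$ by the same formula as $g$, with $|e|^2$ replaced by $\max(|e|^2,R)$. Conditional expectation is an orthogonal projection, so
\[
\int(g-\bar g)^2\pi\dd x\le\int(g-\bar f)^2\pi\dd x\le2\int(g-f)^2\pi\dd x+2\int(f-\bar f)^2\pi\dd x .
\]

\paragraph{First term.}
We have $0\le g-f\le g\,\mathbf 1_{\{|e|^2<R\}}$. By~\eqref{eq:LM}, the integral of the first term over $y$ is at most $2\exp(-t)$.

\paragraph{Second term.}
Assumption~\ref{ass} implies the conditional Poincar\'e inequality with constant $\overline C$. With~\eqref{eq:ratio}, this bounds the second term by
\[
\frac{\overline C}2\int_{|e|^2\ge R}|P\nabla G^\top e|^2\varphi_1(e)\,\pi\dd x\le\frac{\overline C}{2\alpha^2}\,\alpha^{-d/2}\exp(-\delta R/2)\Tr[PM_\alpha(y)] .
\]
For $\alpha\ge1/2$ we have $-\log\alpha-\delta\le\delta^2$. Hence
\[
\alpha^{-d/2}\exp(-\delta R/2)\le\exp\bigl(N/2+\sqrt{Nt}\bigr)\le\exp(N+t).
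\]
Integrating over $y$ and using~\eqref{eq:opt}, we obtain
\[
\E\hell^2(Y,P_\alpha(Y))\le2\exp(-t)+2\overline C\tau\exp(N+t).
\]
If $0<\overline C\tau\exp(N)<1$, choose $t$ with $\exp(-2t)=\overline C\tau\exp(N)$. If $\tau=0$, let $t\to\infty$. In the remaining case the claim is trivial. \qed

\section{Construction of the worst-case problems}
Both remaining appendices use the following symmetry.

\begin{remark}[Even coordinates]\label{rem:even}
Suppose that $\pi=\gamma$ and that $G$ is even in the coordinate $x_j$. Then every $H^\beta(y)$ commutes with the reflection of $x_j$, so the $j$th coordinate vector is an eigenvector.
\end{remark}

\subsection{Reduction to a problem about measures}
Put $n=d-1$. For nonzero measures $\mu_1,\dots,\mu_m$ on $\R^n$, with $\mu_m$ finite, define
\[
S_j=\bigl\{z:\mu_j*\varphi_{1/\alpha}(z)<\mu_l*\varphi_{1/\alpha}(z)\text{ for all }l\ne j\bigr\},\qquad
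\Phi=\frac1{\mu_m(\R^n)}\sum_{j<m}\int_{S_j}\mu_j*\varphi_1\dd z .
\]
The inequalities defining $S_j$ are strict. By Fatou's lemma, $\Phi$ is therefore lower semicontinuous under weak convergence of finite measures. The same holds when $\mu_1,\dots,\mu_{m-1}$ have finite Gaussian convolutions and are approximated by their restrictions to growing balls.

\begin{lemma}\label{lem:real}
Let $F\colon\R^k\to\R^n$ be smooth, with a bounded Jacobian that has rank $k$ somewhere. Let $\chi_1,\dots,\chi_m$ be nonzero smooth functions on $\R^k$, each constant or compactly supported. Let $\mu_j$ be the image of $\chi_j^2\gamma$ under $F$. Consider the prior $\gamma$ on $\R^{k+m}$, the rank $r=k+m-1$, and the map
\[
G_\varepsilon(w,u)=\Bigl(F(w),\ \varepsilon\sum_{j=1}^m\chi_j(w)\cos u_j\Bigr)\in\R^d .
\]
Then
\[
\liminf_{\varepsilon\to0}\frac{\E\,\err(Y,P_\alpha(Y))}{\tau_r(H^0)/2}\ge\tanh(1/2)\,\Phi .
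\]
Moreover, $\Lambda(\alpha,d,m)\ge\tanh(1/2)\,\Phi$ for arbitrary finite nonzero measures $\mu_1,\dots,\mu_m$.
\end{lemma}
\begin{proof}
In this proof $\xi$ is scalar. Fix $y=(z,t)\in\R^n\times\R$. By Remark~\ref{rem:even}, $M_\alpha(y)$ consists of a $w$-block and $m$ diagonal entries. As $\varepsilon\to0$, the $w$-block tends to a positive definite matrix, because $\delta>0$ and $\nabla F$ has rank $k$ on an open set. The entry of $u_j$ is
\[
\varepsilon^2\,\E[\sin^2\xi]\,(\delta+\alpha^2t^2)\,\varphi_{1/\alpha}(t)\,(\mu_j*\varphi_{1/\alpha})(z)+O(\varepsilon^3).
\]
So if $z\in S_j$, then $\alpha$-LIS discards exactly $u_j$ for all small $\varepsilon$.

Uniformly in $(w,u)$, the likelihood is
\[
L=\varphi_1(z-F(w))\,\varphi_1(t)\Bigl(1+\varepsilon t\sum_l\chi_l(w)\cos u_l+O(\varepsilon^2)\Bigr).
\]
Let $\bar L$ be its average over $u_j$. For $z\in S_j$, a second-order expansion gives
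\[
Z_1(y)\,\err(y,P_\alpha(y))=\int L\log\frac L{\bar L}\dd\gamma
=\frac{\varepsilon^2}2\Var(\cos\xi)\,t^2\varphi_1(t)\,(\mu_j*\varphi_1)(z)+O(\varepsilon^3).
\]
The left side is nonnegative for all $y$, and the sets $S_j$ are disjoint. Fatou's lemma now gives
\[
\liminf_{\varepsilon\to0}\varepsilon^{-2}\,\E\,\err(Y,P_\alpha(Y))\ge\tfrac12\Var(\cos\xi)\,\mu_m(\R^n)\,\Phi .
\]
On the other hand, $\tau_r(H^0)$ is the smallest eigenvalue of $H^0$. It is positive and at most the entry of $u_m$, which is $\varepsilon^2\E[\sin^2\xi]\,\mu_m(\R^n)$. The first claim follows from
\[
\frac{\Var(\cos\xi)}{\E\sin^2\xi}=\frac{(1-\exp(-1))^2}{1-\exp(-2)}=\tanh(1/2).
\]

For the second claim, lower semicontinuity lets us assume that the measures have finite support. Take $k=1$, and let $F$ be a nonconstant, smooth, compactly supported curve through all the atoms. Let $\chi_j$ be a sum of narrow bumps, one at a preimage of each atom of $\mu_j$, scaled to give that atom's mass. As the bumps shrink, the images of $\chi_j^2\gamma$ converge weakly to $\mu_j$. Apply the first claim and lower semicontinuity.
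\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:cost}}
Let $\Delta_0$ be the unit point mass at the origin.

\paragraph{Part (a).}
Let $m=r$, $\theta=\kappa/2$ and $R=(1+1/\alpha)\theta n$. Take
\[
\mu_1=\mathcal N(0,I/\alpha),\qquad\mu_j=2\mu_1\quad(1<j<m),\qquad\mu_m=2^{-n/2}\exp(\alpha R/4)\,\Delta_0 .
\]
Since $\varphi_{2/\alpha}(z)/\varphi_{1/\alpha}(z)=2^{-n/2}\exp(\alpha|z|^2/4)$, we have $S_1=\{|z|^2<R\}$. Also $\mu_1*\varphi_1=\varphi_{1+1/\alpha}$. Bounding the Gaussian density below by its minimum on a ball gives
\[
\Phi=2^{n/2}\exp(-\alpha R/4)\,\Prob(|\xi|^2<\theta n)
\ge2^{n/2}\exp\Bigl(-\frac{\alpha R}4-\frac{\theta n}2\Bigr)\frac{(\theta n/2)^{n/2}}{\Gamma(n/2+1)} .
\]
Here $\alpha R/4+\theta n/2=(3+\alpha)\theta n/4=n/2$. Stirling's bound
\[
\Gamma(n/2+1)\le\sqrt{\pi n}\,(n/2)^{n/2}\exp(-n/2+1/6)
\]
then gives $\Phi\ge\kappa^{n/2}/(2.1\sqrt n)$. Since $\kappa\le4/3$ and $\tanh(1/2)\sqrt{3/4}/2.1>1/6$, Lemma~\ref{lem:real} proves the bound.

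For the statement about nearly linear maps, use the first claim of the lemma with $k=n$ and $m=2$, so that $r=d$. Take $F(w)=w/\sqrt\alpha$ and $\chi_1=1$. Let $\chi_2$ be a bump at the origin for which $\chi_2^2\gamma$ has mass $2^{-n/2}\exp(\alpha R/4)$. If the bump is narrow enough, lower semicontinuity gives $\tanh(1/2)\Phi>\kappa^{d/2}/(6\sqrt d)$. With this bump fixed, $G_\varepsilon-G_0\to0$ in $C^2$, and $G_0$ is linear.

\paragraph{Part (b).}
The convolution of $\exp(\alpha|x|^2/4)$ with $\varphi_{1/\alpha}$ is a multiple of $\exp(\alpha|z|^2/2)$. For a suitable $b>0$, the measure $\mu=\Delta_0+b\exp(\alpha|x|^2/4)\dd x$ therefore satisfies
\[
\mu*\varphi_{1/\alpha}(z)=2\varphi_{1/\alpha}(0)\cosh(\alpha|z|^2/2).
\]
This is strictly increasing in $|z|$.

Let $z_1,\dots,z_{m-1}$ be a $1/2$-net of the ball of radius $R$, and let $\mu_j$ be the translate of $\mu$ by $z_j$. Let $\mu_m$ be $3\varphi_{1/\alpha}(0)$ times Lebesgue measure on the ball of radius $R+\sqrt R$. For large $R$, we have $\mu_m*\varphi_{1/\alpha}\ge\frac52\varphi_{1/\alpha}(0)$ on the smaller ball.

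Almost every $z$ in the smaller ball has a unique nearest net point $z_j$. Since $2\cosh(1/8)<5/2$, such a $z$ lies in $S_j$. The atom at $z_j$ gives $\mu_j*\varphi_1(z)\ge\exp(-1/8)\varphi_1(0)$. Hence
\[
\Phi\ge\frac{\exp(-1/8)}3\,\alpha^{-n/2}\Bigl(\frac R{R+\sqrt R}\Bigr)^n .
\]
Restrict $\mu_1,\dots,\mu_{m-1}$ to growing balls, apply Lemma~\ref{lem:real}, and then let $R\to\infty$. The bound follows because $\tanh(1/2)\exp(-1/8)/3>1/8$. \qed

\section{Construction for typical observations}
We prove Theorem~\ref{thm:typ}(b). Throughout, $N\ge N_0$ is large, and $c>0$ denotes constants that depend only on $\omega$.

\paragraph{The model.}
Let $m=\lfloor N/10^5\rfloor$, $n=d-2m$ and $r=n+m$. Then $\delta^2n\ge N/2$. Fix a smooth $\psi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $w\in\R^n$, put
\[
\chi(w)=\psi\Bigl(\frac{|w|-(1-\delta/20)\sqrt n}{\delta\sqrt n/40}\Bigr),\qquad K=\bigl\{w:|w|<(1-\delta/20)\sqrt n\bigr\}.
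\]
Thus $\chi=1$ on $K$, and $\chi=0$ when $|w|\ge(1-\delta/40)\sqrt n$. For $x=(w,u,v)\in\R^n\times\R^m\times\R^m$, define
\[
G(w,u,v)=\Bigl(\frac w{\sqrt\alpha},\ \ a\,(1-\chi(w))\cos u,\ \ \chi(w)\cos v\Bigr).
\]
The cosines act on each coordinate, and $a=a(\omega)\in(0,1]$ is chosen below.

We have $|\nabla\chi|=O(N^{-1/2})$, $\|\nabla^2\chi\|=O(N^{-1})$ and $|\cos u|,|\cos v|\le\sqrt N$. These give the stated derivative bounds. By Remark~\ref{rem:even}, every $H^\beta(y)$ consists of a $w$-block and diagonal entries for the $u_i$ and $v_j$.

\paragraph{The data-free eigenvalues.}
If $\chi(w)\ne0$, then $|w|^2\le(1-\delta/40)n$. By~\eqref{eq:LM},
\begin{equation}\label{eq:rare}
\gamma(\chi\ne0)\le\exp(-N/12800).
\end{equation}
Summing the entries of $v_1,\dots,v_m$ gives $\tau_r(H^0)\le m\exp(-N/12800)\le\exp(-cN)$.

\paragraph{The good event.}
Write $Y=(z,y',y'')$ in the three blocks of $G$. With probability at least $1-\exp(-cN)$,
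\begin{equation}\label{eq:good}
|z|^2\le(1+\delta/9)(1+1/\alpha)n,\qquad|(y',y'')|\le4\sqrt m,\qquad\pi(\chi\ne0\mid Y)\le\exp(-N/25600).
\end{equation}
The first bound follows from~\eqref{eq:LM}, since $z\sim\mathcal N(0,(1+1/\alpha)I)$. So does the second, since the last two blocks of $G$ together have norm at most $\sqrt m$. The third follows from~\eqref{eq:rare} and Markov's inequality, because the mean of the posterior over $Y$ is the prior.

Fix an observation $y$ satisfying~\eqref{eq:good}. For every $x$, the residual in the last two blocks has norm at most $5\sqrt m$. The set $J=\{i:|y_i'|\le6\}$ has at least $m/2$ elements.

\paragraph{The tempered posterior concentrates on $K$.}
Let $\beta\in[\alpha/2,\alpha]$ and $t=\beta/\alpha\in[1/2,1]$. The first block of data alone gives $w$ the tempered posterior
\[
\gamma_\beta=\mathcal N\Bigl(\frac{t\sqrt\alpha}{1+t}z,\ \frac1{1+t}I\Bigr).
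\]
By~\eqref{eq:good} and $1-\beta\ge\delta$,
\[
\frac1n\int|w|^2\dd\gamma_\beta\le1-\frac{t(1-\beta)}{(1+t)^2}+\frac\delta9\cdot\frac{t^2(1+\alpha)}{(1+t)^2}\le1-\frac{2\delta}9+\frac\delta{18}=1-\frac\delta6 .
\]
So the mean of $|w|$ under $\gamma_\beta$ is at most $(1-\delta/12)\sqrt n$. This lies $\delta\sqrt n/30$ below the radius of $K$. The covariance of $\gamma_\beta$ is at most $I$, so Gaussian concentration gives $\gamma_\beta(K^c)\le\exp(-\delta^2n/1800)\le\exp(-N/3600)$.

The last two blocks multiply the unnormalized tempered density by a factor in $[\exp(-13m),1]$. Therefore
\begin{equation}\label{eq:inK}
\pi^{(\beta)}(w\notin K\mid y)\le\exp(13m-N/3600)\le\exp(-N/7200)\le\tfrac14 .
\end{equation}
On $K$, the map $G$ does not depend on $u$. Summing the entries of $u_1,\dots,u_m$ thus gives
\[
\tau_r(H^\alpha(y))\le26m\exp(-N/7200)\le\exp(-cN).
\]
Under $\pi^{(\beta)}(\cdot\mid y)$ conditioned on $w\in K$, the variables $w,u,v_1,\dots,v_m$ are independent, and $w$ has law $\gamma_\beta(\cdot\mid K)$.

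\paragraph{The $w$-block is large.}
Let $\theta\in\R^n$ be a unit vector and put $\zeta=\beta\alpha^{-1/2}\,\theta\cdot(z-w/\sqrt\alpha)$. On $K$, the derivative of $G$ in the direction $\theta$ is $(\theta/\sqrt\alpha,0,0)$. By~\eqref{eq:inK},
\[
\theta^\top H^\beta(y)\,\theta\ge\frac34\int_K\zeta^2\dd\gamma_\beta .
\]
Under $\gamma_\beta$, the variable $\zeta$ is Gaussian with variance $t^2/(1+t)\ge1/6$. Whatever its mean, $\zeta^2\ge1/24$ with probability at least $0.6$. Since $\gamma_\beta(K)\ge3/4$, this event meets $K$ in a set of probability at least $1/3$. So the $w$-block is at least $I/96$.

\paragraph{The entries of $v$ are large.}
For $\beta\in[0,1]$ and $b\in\R$, define a probability measure on $\R$ and a number by
\[
\nu_{\beta,b}(\mathrm dv)\propto\exp\bigl(b\cos v-\tfrac\beta2\cos^2v\bigr)\gamma(\mathrm dv),\qquad
q(\beta,b)=\int\sin^2v\,\bigl(1-\beta+(b-\beta\cos v)^2\bigr)\dd\nu_{\beta,b}.
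\]
For $\beta\in[\alpha/2,\alpha]$, conditioning on $w\in K$ shows that the entry of $v_j$ is at least $\frac34q(\beta,\beta y_j'')$.

The function $q$ is continuous and strictly positive. The Gaussian log-Sobolev inequality gives $q(\beta,b)\ge2D_{\rm KL}(\nu_{\beta,b}\|\gamma)$. As $|b|\to\infty$, we have $|\cos v|\to1$ in $\nu_{\beta,b}$-probability, uniformly in $\beta$. The set $\{|\cos v|=1\}$ is $\gamma$-null, so the divergence tends to infinity uniformly in $\beta$. Hence $q_0=\inf q$ is a positive absolute constant.

\paragraph{The coordinates $u_i$ with $i\in J$ are discarded.}
Put $c_0=\min(1/96,\,3q_0/4)$ and $a=\sqrt{\omega c_0}/8$. Suppose that $\varpi([\alpha/2,\alpha])\ge\omega$. Every $H^\beta(y)$ is positive semidefinite, so the two preceding steps give $H^\varpi(y)$ at least $n+m=r$ eigenvalues that are at least $\omega c_0$.

For $i\in J$ and every $\beta\in[0,1]$, the entry of $u_i$ in $H^\beta(y)$ is at most
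\[
a^2(1-\beta+49\beta^2)\le49a^2<\omega c_0 .
\]
So these coordinate vectors lie in the range of $P=P_\varpi(y)$, however ties are broken.

\paragraph{The error.}
Under $\pi_P^*(\cdot\mid y)$, the vector $(u_i)_{i\in J}$ is standard Gaussian. Under the true posterior conditioned on $\chi(w)=0$, its coordinates are independent, with laws proportional to
\[
\exp\bigl(-(y_i'-a\cos u_i)^2/2\bigr)\,\gamma(\mathrm du_i).
\]
None of these laws equals $\gamma$. By continuity on the compact set $\{|y_i'|\le6\}$, their Hellinger affinities with $\gamma$ are at most some $\varrho=\varrho(a)<1$.

Taking marginals can only increase the affinity. Split the true posterior according to whether $\chi(w)=0$, and use subadditivity of the square root together with~\eqref{eq:good}. This gives
\[
1-\hell^2(y,P)\le\varrho^{m/2}+\exp(-N/51200)\le\exp(-cN).
\]
Finally, Jensen's inequality gives $\err(y,P)\ge-2\log\bigl(1-\hell^2(y,P)\bigr)\ge cN$. \qed

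\end{document}
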